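# Generating monotone operators: closed classes and bilinear inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which maximal monotone operators on separable real Hilbert spaces can be built from a given family and the identity. The permitted operations are positive multiples, translations, inverses, sums, compositions $L^*AL$ (which may change the dimension) and resolvent limits. We prove that an operator can be built exactly when its graph satisfies every translation invariant inequality $\sum M_{ij}\langle x_i,x_j^*\rangle\ge0$ that holds for the identity, the given operators and their inverses.

Two inequalities on triples of points decide whether a family generates all maximal monotone operators. We also list the classes that contain the identity, are closed under these operations, and are defined by a local property of the graph. They are the sectorial operators of a fixed angle and the affine operators among them. A version of the generation theorem for nonexpansive mappings uses compositions in place of inverses.

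## 1 Introduction

This paper studies two questions about the calculus of monotone operators. Which operators can be assembled from a given stock of elementary ones? Which classes of operators does the calculus preserve?

A monotone matrix is the gradient of a convex quadratic function plus an antisymmetric matrix. In 1970, Asplund [2] gave a nonlinear analogue in which the second summand is acyclic. Borwein and Wiersma [9] asked when it can be taken linear. Yao [23] showed that it can if the graph is a linear subspace and the domain is closed; see also Bauschke, Wang and Yao [5]. For nonlinear operators one sum is too rigid, since a smooth Borwein–Wiersma decomposable operator has constant curl. The acyclic remainders, for their part, are not closed under addition, as Shugart [20] recently proved.

Yao's thesis also treats inverses, and its proofs use compressions by projectors. We admit all these operations, together with limits, and we allow arbitrary building blocks.

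Several classes are known to survive such operations. Examples are the subdifferentials, the $n$-cyclically monotone operators, and the angle-bounded operators of Brézis and Browder [10] (with one constant for the operator and its inverse). The mechanism is Tellegen's theorem [21] from circuit theory; see [11, 12] for recent work on interconnections of monotone elements. In control theory, Willems and Brockett [22] and Kulkarni and Safonov [16] determined the bilinear inequalities, or *multipliers*, shared by all monotone functions on the line. Krauss [15] showed that convex analysis reaches every maximal monotone operator once extra variables are allowed. We prove a converse to the preservation results, valid for every family of building blocks.

Our models are Birkhoff's description of varieties by identities [8], its analogue for discrete cost functions [13], and Post's completeness criterion for Boolean functions [18].

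Section 2 defines closed classes and multipliers.

Section 3 contains the first main result: *an operator is generated by a family if and only if it has every multiplier common to the family and the identity.* The proof gives a normal form for the approximating operators.

Section 4 contains the second main result: *a family generates all maximal monotone operators if and only if neither of two explicit three-point inequalities holds on it with a uniform constant.* For instance, $\partial(-\ln)$ and one rotation by a right angle generate everything, while $t\mapsto t^3$ and all linear operators do not.

Section 5 contains the third main result: *the local closed classes form two chains indexed by an angle, the sectorial operators and the affine sectorial operators.*

Section 6 treats nonexpansive mappings. All our decompositions hold in the limit, and the dimension of the intermediate spaces is not bounded in advance.

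Throughout, $X$ and $Y$ range over separable real Hilbert spaces. An *operator* is a maximal monotone operator on such a space. A *Lipschitz operator* is a monotone Lipschitz mapping defined everywhere. An operator is *affine* if its graph is an affine subspace. A *subdifferential* is that of a proper lower semicontinuous convex function, and $N_Q$ is the normal cone operator of $Q$. For a square matrix $G$ we write $G_+$ and $G_\circ$ for its symmetric and antisymmetric parts. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$, and $e_0:=0$. Finally,

$$R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad R_\theta=\cos\theta\,\mathrm{Id}+\sin\theta\,R\quad(0\le\theta\le\tfrac\pi2).$$

## 2 Auxiliary results

### 2.1 Resolvents and limits

**Fact 2.1.1 (Minty)** *The map $A\mapsto J_A=(\mathrm{Id}+A)^{-1}$ is a bijection from the operators on $X$ onto the firmly nonexpansive mappings of $X$, and*
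$$\operatorname{gra}A=\{(J_Au,\,u-J_Au)\mid u\in X\}.$$
*The map $A\mapsto 2J_A-\mathrm{Id}$ is a bijection onto the nonexpansive mappings of $X$.*

*Proof.* See [4, Chapter 23]. ■

**Fact 2.1.2** *Let $A$ be an operator and $\eta>0$.*

(i) *Every Lipschitz operator $B$ is maximal monotone, and so is $A+B$.*

(ii) *$A_\eta:=(A^{-1}+\eta\,\mathrm{Id})^{-1}$ is Lipschitz, and $A_\eta(x+\eta x^*)=x^*$ for $(x,x^*)\in\operatorname{gra}A$.*

(iii) *$A^{-1}0$ is closed and convex.*

(iv) *(Rockafellar) The subdifferentials are exactly the cyclically monotone operators.*

*Proof.* See [4, Chapters 20–25]. ■

We write $A_n\to A$ if $J_{A_n}u\to J_Au$ for every $u$.

**Lemma 2.1.3** *Let $A_n$ and $A$ be operators on $X$.*

(i) *$A_n\to A$ if and only if every point of $\operatorname{gra}A$ is a limit of points $z_n\in\operatorname{gra}A_n$. In particular, pointwise convergence of Lipschitz operators to a Lipschitz operator implies convergence.*

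(ii) *If $A_n\to A$, $z_n\in\operatorname{gra}A_n$ and $z_n\to z$, then $z\in\operatorname{gra}A$.*

(iii) *If $\dim X<\infty$ and the graphs of all $A_n$ meet a fixed bounded set, then a subsequence of $(A_n)$ converges to an operator.*

*Proof.* For $(x_n,x_n^*)\in\operatorname{gra}A_n$ we have $\|J_{A_n}u-x_n\|\le\|u-x_n-x_n^*\|$. This and Fact 2.1.1 give (i) and (ii). For (iii), apply the Arzelà–Ascoli theorem to the resolvents. Their limit is firmly nonexpansive. ■

### 2.2 Closed classes and multipliers

**Definition 2.2.1** A class $\mathcal C$ of operators is *closed* if it contains the identity of every space and has the following properties.

(C1) If $A\in\mathcal C$ and $\lambda>0$, then $\mathcal C$ contains $\lambda A$, $A^{-1}$, and every operator whose graph is a translate of $\operatorname{gra}A$.

(C2) If $A,B\in\mathcal C$ act on $X$, $B$ is Lipschitz, and $L\colon Y\to X$ is linear and continuous, then $A+B\in\mathcal C$ and $L^*BL\in\mathcal C$.

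(C3) If $A_n\in\mathcal C$ and $A_n\to A$, then $A\in\mathcal C$.

The smallest closed class containing a family $\mathcal E$ is the class *generated* by $\mathcal E$, written $[\mathcal E]$.

Corollary 3.2.2 will remove the Lipschitz restriction in (C2).

Let $M=(M_{ij})_{i,j=0}^k$ be a real matrix whose row sums and column sums vanish. For $\mathbf x,\mathbf y\in X^{k+1}$ put
$$M(\mathbf x,\mathbf y)=\sum_{i,j=0}^kM_{ij}\langle x_i,y_j\rangle .$$

**Definition 2.2.2** Such a matrix $M$ is a *multiplier* of $A$ if
$$M(\mathbf x,\mathbf x^*)\ge0\quad\text{and}\quad M(\mathbf x^*,\mathbf x)\ge0$$
for all points $z_i=(x_i,x_i^*)\in\operatorname{gra}A$, $0\le i\le k$. Repetitions are allowed. The *Gram matrix* of these points is the $k\times k$ matrix
$$G_{ij}=\langle x_i-x_0,\ x_j^*-x_0^*\rangle ,$$
and we call it a Gram matrix of $A$.

We denote by $\Gamma_k(\mathcal E)$ the closed convex cone generated by the $k\times k$ Gram matrices of identities, of members of $\mathcal E$, and of their inverses. Inversion transposes Gram matrices. The Gram matrices of identities are the symmetric positive semidefinite matrices. Moreover,
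$$M(\mathbf x,\mathbf x^*)=\sum_{i,j\ge1}M_{ij}G_{ij},\tag{2.1}$$
and the block $(M_{ij})_{i,j\ge1}$ can be prescribed freely. Thus *the common multipliers of $\mathrm{Id}$ and $\mathcal E$ correspond to the linear functionals that are nonnegative on $\Gamma_k(\mathcal E)$.*

**Proposition 2.2.3** *The property of having $M$ as a multiplier is preserved by (C1), by (C3), and by all sums $A+B$ and compositions $L^*BL$ that are maximal monotone.*

*Proof.* For (C1) use the definition and (2.1). For (C3) use Lemma 2.1.3(i). The rest follows from
$$M(\mathbf x,\mathbf a^*+\mathbf b^*)=M(\mathbf x,\mathbf a^*)+M(\mathbf x,\mathbf b^*),\qquad M(\mathbf x,L^*\mathbf b^*)=M(L\mathbf x,\mathbf b^*),$$
and the same identities with the arguments exchanged. ■

## 3 Decompositions with prescribed building blocks

### 3.1 Interpolation

**Definition 3.1.1** An *$\mathcal E$-sum* is a Lipschitz operator on $\mathbb R^k$ of the form
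$$Cu=b+\sum_{r=1}^p\lambda_rL_r^*(A_r)_{\eta_r}(L_ru+a_r).$$
Here $\lambda_r,\eta_r>0$, the $L_r$ are linear, and each $A_r$ is an identity, a member of $\mathcal E$, or the inverse of a member. An *$\mathcal E$-network* on $Y$ is a translate of
$$\big(T(C+\varepsilon\,\mathrm{Id})^{-1}T^*\big)^{-1},\tag{3.1}$$
where $C$ is an $\mathcal E$-sum, $T\colon\mathbb R^k\to Y$ is linear and $\varepsilon>0$.

The operator $(C+\varepsilon\,\mathrm{Id})^{-1}=(C^{-1})_\varepsilon$ is Lipschitz. Hence $\mathcal E$-sums and $\mathcal E$-networks belong to $[\mathcal E]$.

**Lemma 3.1.2** *Let $G\in\Gamma_k(\mathcal E)$ and $\varepsilon>0$. Then there is an $\mathcal E$-sum $C$ on $\mathbb R^k$ with $C0=0$ and $\|Ce_j-Ge_j\|\le\varepsilon$ for all $j$.*

*Proof.* The matrices for which the conclusion holds for every $\varepsilon$ form a closed convex cone. So we may assume that $G$ is the Gram matrix of points $(x_i,x_i^*)\in\operatorname{gra}A$, where $A$ is one of the operators allowed in an $\mathcal E$-sum. Put
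$$p_i=x_i+\eta x_i^*,\qquad Le_i=p_i-p_0,\qquad Cu=L^*\big(A_\eta(Lu+p_0)-x_0^*\big).$$
By Fact 2.1.2(ii), $C0=0$ and $\langle e_i,Ce_j\rangle=\langle p_i-p_0,x_j^*-x_0^*\rangle$. The last number tends to $G_{ij}$ as $\eta\to0^+$. ■

**Lemma 3.1.3** *Suppose that the Gram matrix of $(y_j,y_j^*)\in Y\times Y$, $0\le j\le k$, lies in $\Gamma_k(\mathcal E)$. Then for every $\varepsilon>0$ there is an $\mathcal E$-network $B$ such that*
$$\|J_B(y_j+y_j^*)-y_j\|^2\le\varepsilon\qquad(0\le j\le k).$$
*If $\dim Y<\infty$, then some member of $[\mathcal E]$ has all these points in its graph.*

*Proof.* After a translation, $y_0=y_0^*=0$. Let $G$ be the Gram matrix and define $T$ by $Te_j=y_j$. Then $T^*y_j^*=Ge_j$. Take $C$ from Lemma 3.1.2 and define $B$ by (3.1).

Fix $j$ and put
$$v=J_B(y_j+y_j^*),\qquad v^*=y_j+y_j^*-v,\qquad u=(C+\varepsilon\,\mathrm{Id})^{-1}T^*v^*.$$
Since $v^*\in Bv$, we have $v=Tu$. With $d=\|u-e_j\|$, the monotonicity of $C$ gives
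$$\begin{aligned}
-\|v-y_j\|^2&=\langle v-y_j,\ v^*-y_j^*\rangle=\langle u-e_j,\ Cu+\varepsilon u-Ge_j\rangle\\
&\ge\varepsilon d^2+\langle u-e_j,\ Ce_j-Ge_j+\varepsilon e_j\rangle\\
&\ge\varepsilon d^2-2\varepsilon d\ \ge\ -\varepsilon .
\end{aligned}$$
For the last assertion, let $\varepsilon\to0^+$ and use Lemma 2.1.3(iii). ■

### 3.2 The first main result

**Theorem 3.2.1** *Let $\mathcal E$ be a family of operators and let $B$ be an operator. The following are equivalent.*

(i) *$B\in[\mathcal E]$.*

(ii) *Every common multiplier of $\mathrm{Id}$ and the members of $\mathcal E$ is a multiplier of $B$.*

(iii) *For every $k$, all $k\times k$ Gram matrices of $B$ lie in $\Gamma_k(\mathcal E)$.*

(iv) *$B$ is the limit of a sequence of $\mathcal E$-networks.*

*Consequently, a class is closed if and only if it consists of all operators having a prescribed set of multipliers, each of which is a multiplier of $\mathrm{Id}$.*

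*Proof.* (i)⇒(ii): By Proposition 2.2.3.

(ii)⇒(iii): A Gram matrix outside $\Gamma_k(\mathcal E)$ can be strictly separated from this closed convex cone. By (2.1), the separating functional contradicts (ii).

(iii)⇒(iv): Let $B$ act on $Y$, and let $(u_j)_{j\ge0}$ be dense in $Y$. Apply Lemma 3.1.3 to the points $(J_Bu_j,u_j-J_Bu_j)$, $j\le k$. We get networks $B_k$ with $\|J_{B_k}u_j-J_Bu_j\|\le1/k$ for $j\le k$. Resolvents are nonexpansive, so $B_k\to B$.

(iv)⇒(i): By (C3).

The last assertion follows from (i)⇔(ii) and Proposition 2.2.3. ■

**Corollary 3.2.2** *Let $\mathcal C$ be a closed class.*

(i) *$\mathcal C$ contains every maximal monotone sum $A+B$ and composition $L^*BL$ of its members.*

(ii) *$\mathcal C$ is generated by its $C^\infty$ Lipschitz members on the spaces $\mathbb R^n$. If $F$ is such a member, then $F'(x)\in\mathcal C$ for every $x$.*

*Proof.* (i): Combine Theorem 3.2.1 and Proposition 2.2.3.

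(ii): By Theorem 3.2.1(iv), $\mathcal C$ is generated by its Lipschitz members $C$ on the spaces $\mathbb R^n$. A mollification of $C$ is a pointwise limit of convex combinations of translates of $C$, so it lies in $\mathcal C$. The mollifications converge to $C$. Finally, $F'(x)$ is the pointwise limit of the members $t^{-1}\big(F(x+t\,\cdot)-Fx\big)$ as $t\to0^+$. ■

## 4 Families that generate everything

### 4.1 Operators with affine graphs

**Definition 4.1.1** For $\theta\in[0,\frac\pi2]$, let $\mathcal L_\theta$ consist of the affine operators $A$ such that
$$\cos\theta\,\big|\langle x,y^*\rangle-\langle y,x^*\rangle\big|\le\sin\theta\,\big(\langle x,x^*\rangle+\langle y,y^*\rangle\big)\tag{4.1}$$
for all $(x,x^*),(y,y^*)\in\operatorname{gra}A-\operatorname{gra}A$. The *angle* of a closed class $\mathcal C$ is the largest $\theta$ with $R_\theta\in\mathcal C$.

The angle exists by (C3). The class $\mathcal L_{\pi/2}$ consists of all affine operators.

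**Proposition 4.1.2** *We have $[R_\theta]=\mathcal L_\theta$. The affine members of a closed class of angle $\theta$ are exactly the members of $\mathcal L_\theta$.*

*Proof.* The operations (C1)–(C3) preserve affinity. Condition (4.1) is a pair of linear inequalities for $2\times2$ Gram matrices, exchanged by transposition. So $\mathcal L_\theta$ is closed, and a direct check shows that it contains $R_\theta$.

Conversely, let $G$ be a $k\times k$ Gram matrix of $A\in\mathcal L_\theta$. Then $G_+$ is positive semidefinite, and
$$2\cos\theta\,|\xi^\intercal G_\circ\eta|\le\sin\theta\,(\xi^\intercal G_+\xi+\eta^\intercal G_+\eta)\qquad(\xi,\eta\in\mathbb R^k).$$
The Gram matrices of $R_\theta$ are the matrices $L^\intercal R_\theta L$ with $L\in\mathbb R^{2\times k}$. If $\theta=\frac\pi2$, then $G_\circ$ is a sum of such matrices, so $G\in\Gamma_k(R_\theta)$. If $\theta<\frac\pi2$, then $G_\circ$ vanishes on $\ker G_+$, and
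$$G=G_+^{1/2}(\mathrm{Id}+S)G_+^{1/2}\quad\text{with } S^\intercal=-S,\ \ \|S\|\le\tan\theta .\tag{4.2}$$
In a suitable orthonormal basis, $\mathrm{Id}+S$ is block diagonal with blocks $1$ and $\mathrm{Id}+\kappa R$, where $0\le\kappa\le\tan\theta$. The latter blocks are nonnegative combinations of $\mathrm{Id}$ and $R_\theta$. Again $G\in\Gamma_k(R_\theta)$. By Theorem 3.2.1, $A\in[R_\theta]$.

Now let $\mathcal C$ have angle $\theta$, and suppose that $A\in\mathcal C\setminus\mathcal L_\theta$ is affine. Then $A$ has a $2\times2$ Gram matrix $G$ with $\kappa\cos\theta>\mu\sin\theta$, where $\kappa=G_{21}-G_{12}$ and $\mu=G_{11}+G_{22}\ge0$. Hence
$$G+R^\intercal GR=\mu\,\mathrm{Id}+\kappa R$$
is a positive multiple of $R_\alpha$ for some $\alpha>\theta$. Since $A$ is affine, every matrix $L^\intercal GL$ is a Gram matrix of $A$. Theorem 3.2.1(iii) gives $R_\alpha\in\mathcal C$, a contradiction. ■

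### 4.2 Subdifferentials

The matrices in the next proposition are the doubly hyperdominant multipliers of [16, 22].

**Proposition 4.2.1** *If $M_{ij}\le0$ for all $i\ne j$, then $M$ is a multiplier of every subdifferential. Moreover, $[N_{\mathbb R_+}]$ is the class of all subdifferentials, and $[N_{\mathbb R_+},R]$ is the class of all operators.*

*Proof.* Let $x_i^*\in\partial f(x_i)$. The row and column sums of $M$ vanish, and $f(x_i)+f^*(x_i^*)=\langle x_i,x_i^*\rangle$. Hence
$$M(\mathbf x,\mathbf x^*)=\sum_{i\ne j}(-M_{ij})\big(f(x_i)+f^*(x_j^*)-\langle x_i,x_j^*\rangle\big)\ge0 .$$
The same argument applies to $M^\intercal$.

Let $M$ be a multiplier of $N_{\mathbb R_+}$ and $i\ne j$. Take $z_i=(1,0)$, $z_j=(0,-1)$, and all other points equal to $(0,0)$. This gives $M_{ij}\le0$. By Theorem 3.2.1, $[N_{\mathbb R_+}]$ contains all subdifferentials. It contains nothing else, because cyclic monotonicity is expressed by multipliers.

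For $\xi,\eta\in\mathbb R^{k+1}$ and $x_i=(\xi_i,\eta_i)$ we have
$$M(\mathbf x,R\mathbf x)=M(\eta,\xi)-M(\xi,\eta).\tag{4.3}$$
So every multiplier of $R$ is symmetric. A common multiplier of $N_{\mathbb R_+}$ and $R$ therefore satisfies
$$M(\mathbf x,\mathbf x^*)=M(\mathbf x^*,\mathbf x)=\sum_{i<j}(-M_{ij})\langle x_i-x_j,x_i^*-x_j^*\rangle\ge0$$
on every monotone graph. Apply Theorem 3.2.1. ■

### 4.3 The second main result

For three points $z_0,z_1,z_2$ of a graph, with Gram matrix $G$, put
$$m_{ij}=\langle x_i-x_j,x_i^*-x_j^*\rangle,\qquad \omega=G_{12}-G_{21}.$$
Then $m_{01}=G_{11}$, $m_{02}=G_{22}$ and $m_{12}=G_{11}+G_{22}-G_{12}-G_{21}$.

**Definition 4.3.1** A family $\mathcal E$ satisfies (Q), respectively (S), if there is one constant $K$ such that
$$m_{12}\le K(m_{01}+m_{02}),\tag{Q}$$
$$|\omega|\le K(m_{01}+m_{02}+m_{12}),\tag{S}$$
respectively, holds for all $A\in\mathcal E$ and all $z_0,z_1,z_2\in\operatorname{gra}A$.

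For gradients, the quasi-triangle inequality (Q) occurs in the study of the Monge–Ampère equation; see [14].

**Theorem 4.3.2** *Let $\mathcal E$ be a family of operators.*

(i) *$[\mathcal E]$ contains all subdifferentials if and only if $\mathcal E$ fails (Q).*

(ii) *$[\mathcal E]$ contains all affine operators if and only if $\mathcal E$ fails (S).*

(iii) *$[\mathcal E]$ contains all operators if and only if $\mathcal E$ fails both (Q) and (S).*

*Proof.* For $K\ge2$, each condition is expressed by a multiplier of $\mathrm{Id}$. So each passes from $\mathcal E$ to $[\mathcal E]$. The points $(0,0),(1,0),(0,-1)$ show that $N_{\mathbb R_+}$ fails (Q). The operator $R$ fails (S), since all its $m_{ij}$ vanish. This proves the three "only if" statements.

(i): Suppose that (Q) fails. Then positive multiples of suitable Gram matrices have $m_{12}=2$ and $m_{01},m_{02}\to0$. Their symmetric parts converge, and we obtain
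$$\begin{pmatrix}0&-1\\-1&0\end{pmatrix}\in\Gamma_2(\mathcal E).$$
By Lemma 3.1.2, there are Lipschitz operators $C_n\in[\mathcal E]$ on $\mathbb R^2$ with
$$C_n0=0,\qquad C_ne_1\to-e_2,\qquad C_ne_2\to-e_1.$$
Put $\mu_n(u,v)=\langle u-v,C_nu-C_nv\rangle\ge0$. Expanding both sides shows that
$$\sum_{s,t\in\{-1,1\}}\mu_n(se_1,te_2)=\mu_n(e_1,-e_1)+\mu_n(e_2,-e_2).$$
Since $\mu_n(e_1,e_2)\to2$, we may pass to a subsequence and fix $l\in\{1,2\}$ with $\mu_n(e_l,-e_l)\ge\frac12$.

The functions $\varphi_n(t)=\langle e_l,C_n(te_l)\rangle$ belong to $[\mathcal E]$. They satisfy $\varphi_n(0)=0$, $\varphi_n(1)\to0$ and, eventually, $\varphi_n(-1)\le-\frac18$. By Lemma 2.1.3, a subsequence of $\varphi_n/|\varphi_n(-1)|$ converges to some $\psi\in[\mathcal E]$ with
$$(-1,-1),\ (0,0),\ (1,0)\in\operatorname{gra}\psi .$$
Let $a=\min\psi^{-1}0$, so that $a\in[-1,0]$. Applying Fact 2.1.1 at $a-\frac1n$, we find $(a-s_n,-\delta_n)\in\operatorname{gra}\psi$ with $s_n,\delta_n\ge0$ and $s_n+\delta_n=\frac1n$. The minimality of $a$ forces $\delta_n>0$.

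Let $M$ be a multiplier of $\psi$ and $i\ne j$. Take $z_i=(1,0)$, $z_j=(a-s_n,-\delta_n)$, and all other points equal to $(a,0)$. Then
$$0\le M(\mathbf x,\mathbf x^*)=-\delta_n\big((1-a)M_{ij}-s_nM_{jj}\big).$$
Divide by $\delta_n$ and let $n\to\infty$ to get $M_{ij}\le0$. By Proposition 4.2.1 and Theorem 3.2.1, $[\psi]$ contains all subdifferentials.

(ii): Suppose that (S) fails. After exchanging $z_1$ and $z_2$ where necessary, positive multiples of suitable Gram matrices have $\omega=-2$ and all $m_{ij}\to0$. They converge to the matrix $R$. This is the Gram matrix of the points $(e_j,Re_j)$, $j=0,1,2$. By Lemma 3.1.3, these points lie in the graph of some $B\in[\mathcal E]$ on $\mathbb R^2$.

Since $-R$ is a Lipschitz operator, $B-R$ is maximal monotone, and its zero set is convex. Hence $Rx\in Bx$ throughout the triangle with vertices $0,e_1,e_2$. Every finite subset of $\mathbb R^2$ can be shrunk and translated into this triangle. So every Gram matrix of $R$ is a positive multiple of a Gram matrix of $B$. Thus $R\in[\mathcal E]$, and Proposition 4.1.2 applies.

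(iii): Combine (i), (ii) and Proposition 4.2.1. ■

**Example 4.3.3** For $\partial(-\ln)$, the points above $s,t>0$ have $m=(s-t)^2/(st)$. The abscissae $x_0=1$, $x_1=1/n$, $x_2=n$ show that (Q) fails. Hence $\partial(-\ln)$ generates all subdifferentials, and together with $R$ it generates all operators.

**Example 4.3.4** For $t\mapsto t^3$ we have
$$\tfrac34\big(s|s|-t|t|\big)^2\le(s-t)(s^3-t^3)\le2\big(s|s|-t|t|\big)^2 .$$
So (Q) holds with $K=\frac{16}3$. Affine operators satisfy (Q) with $K=2$. Thus the cube and all affine operators together do not generate $\partial(-\ln)$.

## 5 Local classes

**Definition 5.0.1** A class $\mathcal C$ is *local* if it contains every operator $A$ with the following property: each point of $\operatorname{gra}A$ has a neighborhood $W$ such that $W\cap\operatorname{gra}A$ lies in the graph of a member of $\mathcal C$.

### 5.1 Sectorial operators

A *surface* in $\operatorname{gra}A$ is a Lipschitz map $(u,u^*)$ from a bounded open set $\Omega\subset\mathbb R^2$ into $\operatorname{gra}A$. It is differentiable almost everywhere, by Rademacher's theorem for maps into Hilbert space [7, Chapter 6].

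**Definition 5.1.1** An operator is *$\theta$-sectorial* if, for every surface in its graph, the pairs $(\partial_1u,\partial_1u^*)$ and $(\partial_2u,\partial_2u^*)$ satisfy (4.1) almost everywhere. These operators form the class $\mathcal S_\theta$.

By the chain rule, a $C^1$ operator $F$ on $\mathbb R^n$ is $\theta$-sectorial if and only if $F'(x)\in\mathcal L_\theta$ for all $x$. By monotonicity, $\mathcal S_{\pi/2}$ contains all operators.

**Proposition 5.1.2** *The classes $\mathcal L_\theta$ and $\mathcal S_\theta$ are closed and local. Every closed class $\mathcal C$ of angle $\theta$ satisfies*
$$\mathcal L_\theta\subset\mathcal C\subset\mathcal S_\theta .$$
*The class $\mathcal S_0$ consists of the subdifferentials.*

*Proof.* Clearly $\mathcal S_\theta$ contains the identities, satisfies (C1), and is local. Let $B$ be Lipschitz. A surface $(u,u^*)$ in $\operatorname{gra}(A+B)$ gives surfaces $(u,u^*-Bu)$ in $\operatorname{gra}A$ and $(u,Bu)$ in $\operatorname{gra}B$. A surface in $\operatorname{gra}L^*BL$ gives the surface $(Lu,BLu)$ in $\operatorname{gra}B$. Property (C2) follows.

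For (C3), let $A_n\in\mathcal S_\theta$, $A_n\to A$, and let $(u,u^*)$ be a surface in $\operatorname{gra}A$. Put $w=u+u^*$ and $u_n=J_{A_n}w$. The $u_n$ are uniformly Lipschitz and converge pointwise to $u$. Hence $\partial_iu_n\to\partial_iu$ weakly in $L^2(\Omega;X)$. With $p_i=\partial_iu_n$, condition (4.1) for the surface $(u_n,w-u_n)$ reads
$$\cos\theta\,\big|\langle p_1,\partial_2w\rangle-\langle p_2,\partial_1w\rangle\big|\le\sin\theta\sum_{i=1}^2\big(\langle p_i,\partial_iw\rangle-\|p_i\|^2\big)\quad\text{a.e.}$$
The pairs $(p_1,p_2)$ satisfying this form a closed convex subset of $L^2(\Omega;X)^2$. That set is weakly closed, so $A\in\mathcal S_\theta$.

The class $\mathcal L_\theta$ is closed by Proposition 4.1.2. It is local, because a resolvent that agrees locally with affine resolvents equals one of them.

Let $\mathcal C$ have angle $\theta$. By Proposition 4.1.2 and Corollary 3.2.2(ii), $\mathcal C$ contains $\mathcal L_\theta$ and is generated by smooth operators with derivatives in $\mathcal L_\theta$. So $\mathcal C\subset\mathcal S_\theta$. In particular, the subdifferentials, which have angle $0$, lie in $\mathcal S_0$. Conversely, $\mathcal S_0$ is generated by smooth operators with symmetric derivatives, and these are gradients of convex functions. ■

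### 5.2 Smooth germs

We show that one nonaffine member makes a closed class very rich locally. The first lemma is a form of the minimality of the bump algebra (compare [17]), proved by Calderón's reproducing formula.

**Lemma 5.2.1** *Let $U=-U$ be a convex set of $1$-Lipschitz functions on $\mathbb R$. Suppose that $U$ is closed under pointwise limits, under adding constants, and under $\chi\mapsto s^{-1}\chi(s\,\cdot+a)$ for $s\ne0$ and $a\in\mathbb R$. If $U$ contains a nonaffine function, then there is $\delta>0$ such that $U$ contains every $\chi\in C_c^\infty(\mathbb R)$ with $\|\chi'\|_1+\|\chi'''\|_1\le\delta$.*

*Proof.* The set $U'=\{\chi'\mid\chi\in U\}$ is convex, symmetric and weak\* compact in $L^\infty(\mathbb R)$. It is invariant under affine changes of variable. By the separation theorem,
$$\int u(s\,\cdot+a)\,d\nu(s,a)\in U'\tag{5.1}$$
whenever $u\in U'$ and $\nu$ is a signed measure of total variation at most $1$.

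Take a nonconstant $u\in U'$. Its Fourier transform is not supported in $\{0\}$. So there is a real Schwartz function $\phi$ with $\hat\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $u*\phi\ne0$. Translating $\phi$, we may assume $(u*\phi)(0)\ne0$. Let $v$ be the even part of $u*\phi$. It has bounded antiderivatives of every order.

Choose a probability density $\rho\in C_c^\infty(]1,2[)$ and put $w(t)=\int v(st)\rho(s)\,ds$. Then $w$ is even and continuous, and $w(0)\ne0$. Integration by parts shows that $w$ decreases rapidly. Its Fourier transform is real, even, and supported in a compact set not containing $0$. By (5.1), we may rescale $w$ so that $w\in U'$.

Put $w_s=s^{-1}w(\cdot/s)$ and $c=\int_0^\infty\hat w(s)^2\,ds/s\in\left]0,\infty\right[$. For $g\in C_c^\infty(\mathbb R)$, Fourier inversion and Fubini's theorem give
$$c\,g(t)=\int_0^\infty(g*w_s*w_s)(t)\,\frac{ds}s=\int_0^\infty\!\!\int_{\mathbb R}(g*w_s)(a)\,w\Big(\frac{t-a}s\Big)\,\frac{da\,ds}{s^2}.$$
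Since $\int w=\int t\,w(t)\,dt=0$, Taylor's formula and Young's inequality yield
$$\|g*w_s\|_1\le c_1\min\{\|g\|_1,\ s^2\|g''\|_1\}.$$
So the measure representing $g$ has total variation at most $c_2(\|g\|_1+\|g''\|_1)$, with $c_2$ independent of $g$. Apply (5.1) with $g=\chi'$. ■

**Lemma 5.2.2** *A closed class with a nonaffine member has a nonaffine member on $\mathbb R$.*

*Proof.* Let $C$ be the resolvent of a nonaffine member. The functions $t\mapsto\langle v,C(x+tv)\rangle$ belong to the class. Suppose that they are all affine.

Fix $a$ and put $Ex=C(x+a)-Cx-Ca+C0$. Then $E$ is bounded, so the affine functions $t\mapsto\langle v,E(x+tv)\rangle$ are constant. Hence $\langle x-y,Ex-Ey\rangle=0$ for all $x,y$. As $E0=0$, it follows that $\langle y,Ex\rangle=-\langle x,Ey\rangle$. The right side is bounded in $y$, so $E=0$. Thus the continuous map $C-C0$ is additive, and $C$ is affine. This is a contradiction. ■

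**Proposition 5.2.3** *Let $\mathcal C$ be a closed class of angle $\theta$ with a nonaffine member. Let $F$ be a $C^\infty$ map from a neighborhood of $x_0\in\mathbb R^n$ into $\mathbb R^n$, with $F'(x_0)-c\,\mathrm{Id}\in\mathcal L_\theta$ for some $c>0$. If $\theta=0$, assume also that $F$ is a gradient. Then $F$ agrees near $x_0$ with a Lipschitz member of $\mathcal C$.*

*Proof.* Let $M$ range over the common multipliers of $\mathcal C$. Each form $q_M(\xi)=M(\xi,\xi)$ on $\mathbb R^{k+1}$ is positive semidefinite.

*Step 1: functions of one variable.* Let $U$ consist of the functions $\chi\colon\mathbb R\to\mathbb R$ such that
$$\mathrm{Id}\pm\chi\in\mathcal C\quad\text{and}\quad q_M\big((\chi(\xi_i))_i\big)\le q_M(\xi)\ \text{ for all } M\text{ and }\xi .$$
This set has the convexity, symmetry and closure properties required in Lemma 5.2.1. By Lemma 5.2.2, there is a nonaffine $A\in\mathcal C$ on $\mathbb R$. Put $\chi=2J_A-\mathrm{Id}$. Then $\mathrm{Id}+\chi=2J_A$ and $\mathrm{Id}-\chi=2J_{A^{-1}}$ lie in $\mathcal C$. On $\operatorname{gra}A$ we have $\chi(x+x^*)=x-x^*$ and
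$$q_M(\mathbf x+\mathbf x^*)-q_M(\mathbf x-\mathbf x^*)=2M(\mathbf x,\mathbf x^*)+2M(\mathbf x^*,\mathbf x)\ge0 .$$
So $U$ contains the nonaffine function $\chi$.

Fix $\zeta_1\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$. By Lemma 5.2.1 there is $\delta>0$ such that
$$\delta(1+\lambda)^{-3}\,\zeta_1\cos(\lambda\,\cdot+\beta)\in U\qquad(\lambda\ge0,\ \beta\in\mathbb R).\tag{5.2}$$

*Step 2: ridge maps.* Call a pair of unit vectors $a,b\in\mathbb R^n$ *admissible* if $\theta>0$ or $a=b$. We claim that there is $\Lambda\ge1$ such that
$$\Lambda\,\mathrm{Id}+\chi(\langle b,\cdot\rangle)\,a\in\mathcal C\qquad(\chi\in U,\ (a,b)\text{ admissible}).\tag{5.3}$$
If $\theta=0$, take $\Lambda=1$. The operator is then the projector onto $b^\perp$ plus $L^*(\mathrm{Id}+\chi)L$, where $L=\langle b,\cdot\rangle$.

If $\theta>0$, take $\Lambda=1+\cot\theta$. Since $R_\theta\in\mathcal C$, (4.3) gives
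$$|M(\xi,\eta)-M(\eta,\xi)|\le\cot\theta\,\big(q_M(\xi)+q_M(\eta)\big).$$
Also $|M(\xi,\eta)+M(\eta,\xi)|\le q_M(\xi)+q_M(\eta)$. Hence $|M(\xi,\eta)|$ and $|M(\eta,\xi)|$ are at most $\frac\Lambda2\big(q_M(\xi)+q_M(\eta)\big)$.

Take $\xi_i=\langle a,x_i\rangle$ and $\eta_i=\chi(\langle b,x_i\rangle)$. Expanding $M(\mathbf x,\mathbf x)$ in an orthonormal basis containing $a$, or one containing $b$, we see that $q_M(\xi)$ and $q_M(\eta)$ are at most $M(\mathbf x,\mathbf x)$. Therefore
$$\Lambda M(\mathbf x,\mathbf x)+M(\xi,\eta)\ge0\quad\text{and}\quad\Lambda M(\mathbf x,\mathbf x)+M(\eta,\xi)\ge0 .$$
The map in (5.3) is a Lipschitz operator, so Theorem 3.2.1 proves the claim.

*Step 3: superposition.* We use a Fourier expansion into ridge functions, as in [3]. Assume $x_0=0$ and $F0=0$, and put $S=F'(0)$. Fix $\zeta\in C_c^\infty(\mathbb R^n)$ equal to $1$ near the closed unit ball. For small $r>0$ define
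$$E_r=\begin{cases}\zeta\cdot\big(r^{-1}F(r\,\cdot)-S\big),&\text{if }\theta>0;\\[2pt]
\nabla\Big(\zeta\cdot\big(r^{-2}f(r\,\cdot)-\tfrac12\langle\cdot,S\,\cdot\rangle\big)\Big),&\text{if }\theta=0,\end{cases}$$
where in the second case $F=\nabla f$ and $f(0)=0$. The functions multiplied by $\zeta$ tend to $0$ with all derivatives, locally uniformly, as $r\to0^+$. Apply Fourier inversion to the components of $E_r$ in the first case, and to its potential in the second. We obtain
$$E_r(x)=\int\cos(\lambda\langle b,x\rangle+\beta)\,a\ d\nu_r(a,b,\lambda,\beta).$$
Here $\nu_r$ is a signed measure carried by admissible pairs, and $\varepsilon_r:=\int(1+\lambda)^3\,d|\nu_r|\to0$.

Let $\widetilde E_r$ be the same integral with the extra factor $\zeta_1(\langle b,x\rangle)$. Then $\widetilde E_r=E_r$ on the unit ball. By (5.2), the map $(\Lambda\varepsilon_r/\delta)\,\mathrm{Id}+\widetilde E_r$ is an integral of operators of the form (5.3) against a finite positive measure. So it is a Lipschitz operator with all the multipliers $M$, and it belongs to $\mathcal C$.

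Choose $r$ with $\Lambda\varepsilon_r/\delta<c$. Since $S-c\,\mathrm{Id}\in\mathcal C$, we get $S+\widetilde E_r\in\mathcal C$. The member $r(S+\widetilde E_r)(\cdot/r)$ equals $F$ on the ball of radius $r$. ■

### 5.3 The third main result

**Theorem 5.3.1** *The local closed classes are exactly*
$$\mathcal L_\theta\quad\text{and}\quad\mathcal S_\theta,\qquad 0\le\theta\le\tfrac\pi2 .$$

*Proof.* These classes are closed and local by Proposition 5.1.2. Let $\mathcal C$ be a local closed class of angle $\theta$. We consider two cases.

*Case 1: all members of $\mathcal C$ are affine.* Then $\mathcal C=\mathcal L_\theta$ by Proposition 4.1.2.

*Case 2: $\mathcal C$ has a nonaffine member.* Let $F\in\mathcal S_\theta$ be $C^\infty$ and Lipschitz on $\mathbb R^n$. Its derivatives lie in $\mathcal L_\theta$, and it is a gradient if $\theta=0$. For $c>0$, Proposition 5.2.3 applies to $F+c\,\mathrm{Id}$ at every point. By locality, $F+c\,\mathrm{Id}\in\mathcal C$. Letting $c\to0^+$ gives $F\in\mathcal C$. By Corollary 3.2.2(ii), $\mathcal S_\theta\subset\mathcal C$. The reverse inclusion is in Proposition 5.1.2. ■

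### 5.4 An example

Subdifferentials and linear operators generate everything. The next example shows that this Borwein–Wiersma principle allows no control of the angle.

**Example 5.4.1** *If $0<\alpha<\frac\pi2$ and $\theta<\frac\pi2$, then $\mathcal S_\alpha\not\subset[\mathcal S_0\cup\mathcal L_\theta]$.*

*Proof.* Put $\sigma=(1+\tan\theta)^2$. The inequality of angle-boundedness,
$$G_{21}-G_{22}\le\sigma G_{11},\tag{5.4}$$
holds on $\mathcal S_0$ by $3$-cyclic monotonicity, and on $\mathcal L_\theta$ by (4.2). Both classes are closed under inversion, so (5.4) holds on $[\mathcal S_0\cup\mathcal L_\theta]$.

Choose $\gamma\in\left]0,1\right[$ with $2\gamma/(1-\gamma)=\tan^2\alpha$. For $t>0$ put $F(s,t)=(2st^\gamma,\,-\gamma s^2t^{\gamma-1})$. Then
$$F'(s,t)=\begin{pmatrix}p&\kappa\\-\kappa&q\end{pmatrix},\qquad p=2t^\gamma,\quad q=\gamma(1-\gamma)s^2t^{\gamma-2},\quad\kappa=2\gamma st^{\gamma-1}.$$
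Since $\kappa^2=pq\tan^2\alpha$, we have $F'(s,t)\in\mathcal L_\alpha$.

Let $0<\delta<1$ and $Q=[0,1]\times[\delta,1]$. A continuous monotone map on a closed convex set becomes maximal monotone when the normal cone operator is added [19, Theorem 3]. So $F+N_Q$ is an operator. Splitting its surfaces as in the proof of Proposition 5.1.2 shows that $F+N_Q\in\mathcal S_\alpha$.

Take $x_0=(1,\delta)$, $x_1=(0,\delta)$, $x_2=(1,1)$ and $x_i^*=Fx_i$. Then $G_{11}=2\delta^\gamma$ and $G_{21}-G_{22}=\gamma(1-\delta)$. Thus (5.4) fails for small $\delta$. ■

## 6 Decompositions without inverses

When $R$ is among the generators, the implicit formula (3.1) can be replaced by an explicit one for reflected resolvents.

Let $\mathcal N$ be a family of nonexpansive self-maps of Hilbert spaces. For a nonexpansive self-map $N$, let $A_N$ be the operator with $2J_{A_N}-\mathrm{Id}=N$. A *layer* is a finite direct sum of identities and maps $sN(\cdot/s)$ with $s>0$ and $N\in\mathcal N$. A *cascade* is a finite composition of layers and nonexpansive affine maps between Hilbert spaces. Such maps are studied as Lipschitz neural networks; see [1].

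**Theorem 6.0.1** *A nonexpansive map $T\colon Y\to Y$ is a pointwise limit of cascades if and only if $A_T$ is generated by $R$ and the operators $A_N$, $N\in\mathcal N$.*

*This holds for all $Y$ and $T$ if and only if there is no constant $K$ such that*
$$d_N(v,w)\le K\big(d_N(u,v)+d_N(u,w)\big)\qquad\text{for all } N\in\mathcal N\text{ and all }u,v,w,$$
*where $d_N(u,v)=\|u-v\|^2-\|Nu-Nv\|^2$.*

*Proof.* Write $u_i=x_i+x_i^*$ and $Nu_i=x_i-x_i^*$, where the points $(x_i,x_i^*)\in\operatorname{gra}A_N$ have Gram matrix $G$. Then
$$D_N(\mathbf u):=\big(\langle u_i-u_0,u_j-u_0\rangle-\langle Nu_i-Nu_0,Nu_j-Nu_0\rangle\big)_{i,j\ge1}=4G_+ .$$
In particular $d_N(u_i,u_j)=4m_{ij}$. So the second assertion follows from the first and Theorem 4.3.2.

"⇒": A common multiplier $M$ of $\mathrm{Id}$, $R$ and the $A_N$ is symmetric and positive semidefinite. The inequality $M(N\mathbf u,N\mathbf u)\le M(\mathbf u,\mathbf u)$ therefore holds for $N\in\mathcal N$ and for nonexpansive affine maps. It survives rescaling, direct sums, compositions and limits. Hence it holds for $T$, so $M$ is a multiplier of $A_T$. Apply Theorem 3.2.1.

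"⇐": It suffices to approximate $T$ on a finite set $u_0,\dots,u_k$. Let $\varepsilon>0$. Positive combinations of matrices $D_N$ are the corresponding matrices of layers. So by Theorem 3.2.1(iii), there are a layer $P$ and points $v_0,\dots,v_k$ such that
$$D_T(\mathbf u)-D_P(\mathbf v)+\varepsilon\,\mathrm{Id}\quad\text{is positive semidefinite.}$$
Composing $T$ and $P$ with translations, we may assume that $u_0$, $Tu_0$, $v_0$ and $Pv_0$ are zero. The displayed condition then yields a linear nonexpansive map $W$ with
$$W(u_i,\,Pv_i,\,\sqrt\varepsilon\,e_i)=(Tu_i,\,v_i)\qquad(0\le i\le k).$$
The map $\Phi(u,c)=W(u,Pc,0)$ is a cascade. Given $u$, put $c_0=0$ and $(y_r,c_r)=\Phi(u,c_{r-1})$ for $1\le r\le n$. If $u=u_i$, then
$$\|y_r-Tu_i\|^2+\|c_r-v_i\|^2\le\|c_{r-1}-v_i\|^2+\varepsilon .$$
Summing over $r$, we see that $T_nu:=\frac1n\sum_ry_r$ satisfies
$$\|T_nu_i-Tu_i\|^2\le\tfrac1n\|v_i\|^2+\varepsilon .$$

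It remains to see that $T_n$ is a cascade. For this we borrow the catalyst device of Belovs and Yolcu [6]. Put $s=n^{-1/2}$. First apply the isometry $u\mapsto(su,\dots,su,0)$, with $n$ copies of $su$. Then, for $r=1,\dots,n$, apply the cascade $s\Phi(\cdot/s)$ to the $r$th and last entries, leaving the others fixed. The result is $s(y_1,\dots,y_n,c_n)$. Finally, add the first $n$ entries and multiply by $s$. This last map is linear and nonexpansive, and its value is $T_nu$. ■

**Example 6.0.2** For $Nt=\max\{t,0\}$ we have $d_N(0,-1)=1$, $d_N(0,n)=0$ and $d_N(-1,n)=2n+1$. Hence cascades built from this one function approximate every nonexpansive self-map of a separable Hilbert space pointwise.

## 7 Future work

The following questions remain.

- For $0<\theta<\frac\pi2$, is $\mathcal S_\theta$ generated by its members on one space $\mathbb R^n$?
- Which closed classes can be defined by finitely many multipliers?
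- For a given generating family, how many terms does the network (3.1) need to reach a prescribed accuracy?
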